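# FINDING OPTIMAL LINEAR GENE NETWORKS OF BOUNDED IN-DEGREE IN SUBEXPONENTIAL TIME FROM SUFFICIENTLY NOISY DATA

Claude

*Autonomous unpublished manuscript*

An optimal Bayesian network on $n$ genes can be computed in about $2^n$ steps. We show that measurement noise makes a subexponential running time possible. Let the number of parents be bounded by a constant, and score networks by the linear Gaussian BIC score. Let arbitrary bounded expression profiles be observed with Gaussian noise that is independent between genes and does not average out over the arrays. Examples are white noise of inverse polylogarithmic size on a logarithmic to polylogarithmic number of arrays, and suitable batch effects on any number of arrays. Then, with probability tending to one, a deterministic algorithm finds an exactly optimal network in time $2^{o(n)}$ and polynomial space. No true network is assumed to exist. The algorithm certifies its answer for the rounded scores it reads, or reports that they are unstable. The same result holds for every bounded score after a random change of the edge penalties of inverse polylogarithmic size. The proof selects candidate parent sets without losing the optimum, and then applies a recent ordering theorem of Tan.

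## 1 Introduction

When a gene network is estimated by a heuristic, a wrong edge may be the fault of the data, the statistical model, or the search. Ott, Imoto and Miyano [13] eliminated the last possibility with an algorithm that finds an optimal Bayesian network in $O(n\cdot 2^n)$ dynamic programming steps; see also [12, 15]. They studied two restrictions: bounding the number of parents by a constant, and preselecting a few candidate parents for each gene. They considered the first potentially more important, in part because preselection may bias the result. Their running time is exponential in both cases.

Faster algorithms are known when the possible edges are confined to a given graph of bounded degree [14]. If only the number of parents is bounded, we know of no published classical algorithm with a base below 2. Harviainen, Rychkova and Koivisto [7] discuss this barrier and reach the base 1.817 with a quantum algorithm.

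In 2026, preprints by Anthropic and OpenAI refuted the Exponential Time Hypothesis; see Gaspers [6] for an account. Subexponential algorithms followed for Hamiltonicity [11] and, in work of Tan [17] building on work of Tandon, for several vertex-ordering problems. Tan's theorem allows a nearly linear number of local constraints. It does not directly cover networks with up to $m$ parents per gene, which have on the order of $n^{m+1}$ local scores.

We show that noise in the measurements closes this gap. Fix $m$, and use the linear Gaussian score with a penalty per edge, such as BIC. Suppose that the Gaussian noise has inverse polylogarithmic relative strength in at least $\log_2 n$ directions of the space of arrays, and is independent between genes. Then, with probability tending to one, an exactly optimal network is found in time

$$2^{O\left(n(\log\log n)^4/\sqrt{\log n}\right)} \tag{1}$$

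and polynomial space (Theorem 3). The bounded noise-free data may be chosen by an adversary. This is a smoothed analysis in the sense of Spielman and Teng [16], and we do not obtain (1) in the worst case.

The argument has two parts. First, we list a subexponential number of small selections of candidate parent sets. One of them contains an optimal network whenever, in some optimal ordering, almost every gene has a clear best parent set. This condition can be certified within the same time (Theorem 1). Second, we prove that noise enforces it (Theorems 2 and 3). Unlike stability in the sense of Bilu and Linial [2], our condition allows many optima. This is necessary, because Markov equivalent networks remain tied however the data are perturbed.

Section 2 describes the algorithm. Section 3 analyses it under noise.

## 2 The Method

### 2.1 Preliminaries

Let $G$ be a set of $n$ genes, let $m\ge1$ be a constant, and put $L=\lceil\log_2 n\rceil$. We assume that $n$ is sufficiently large. A quantity is *polylogarithmic* if it is at most $L^{O(1)}$, and *negligible* if it is $n^{-\omega(1)}$. Hidden constants may depend on all parameters declared constant.

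A *parent set* of $g$ is a set $B\subseteq G-\{g\}$ with $|B|\le m$. It has a real score $s(g,B)$. A *network* $N$ assigns a parent set $P^N(g)$ to each gene so that the resulting graph is acyclic. Its score is $score(N)=\sum_g s(g,P^N(g))$, and $opt$ denotes the least such score. For an ordering $\pi:\{1,\dots,n\}\to G$, let $A^\pi_g$ be the set of genes preceding $g$.

**Definition 1: $F$ and $F'$**
For $A\subseteq G-\{g\}$, list the scores $s(g,B)$ of all parent sets $B\subseteq A$ in nondecreasing order, with repetitions. Let $F(g,A)$ be the first entry and $F'(g,A)$ the second, with $F'(g,\emptyset)=\infty$. •

**Definition 2: $Q$ and $Q_\gamma$**
For an ordering $\pi$ and $\gamma>0$, let

$$Q(\pi)=\sum_{g}F(g,A_g^\pi),\qquad Q_\gamma(\pi)=\sum_g\min\{F(g,A^\pi_g),\,F'(g,A^\pi_g)-\gamma\}.$$

We write $V_\gamma(s)=\min_\pi Q_\gamma(\pi)$. •

The functions $F$ and $Q$ come from [13], and $\min_\pi Q(\pi)=opt$. In $Q_\gamma$, each gene is offered a bonus $\gamma$ for using its second-best parent set. The bonuses can lower the optimum by at most $\gamma n$.

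**Definition 3: stability**
The score $s$ is *$\gamma$-stable* if $opt-V_\gamma(s)\le\gamma n/L^2$. •

If $s$ is not $\gamma$-stable, then more than $n/L^2$ genes take the bonus in an ordering that minimizes $Q_\gamma$. Each may use either of its two best parent sets. This gives more than $2^{n/L^2}$ networks of score at most $opt+\gamma n$.

**Definition 4: earliest members**
Given $\pi$, the *time* of $B\subseteq G$ is $\max_{h\in B}\pi^{-1}(h)$, and the empty set has time 0. A member of a family of sets is *earliest* if no member has a smaller time. •

A *sunflower* is a family of sets whose pairwise intersections all equal one set, the *core*. Removing the core from the members gives the *petals*. We use two known results.

**Sunflower lemma [5].** A family of $j$-element sets without a sunflower of $\theta\ge2$ members has at most $j!\,(\theta-1)^j$ members.

**Ordering theorem (Tan [17, Theorem 2]).** Suppose we are given $\nu$ elements, a word of length $\nu$ over an alphabet of size $(\log\nu)^{O(1)}$, and $\nu(\log\nu)^{O(1)}$ local constraints. A local constraint is a polynomial-time condition on a constant number of elements. It may depend on their relative order, on the letters at their positions, and on comparisons of their positions with a constant number of fixed positions. A deterministic algorithm finds a bijection from elements to positions that satisfies all constraints, or determines that there is none, in time $2^{O(\nu(\log\log\nu)^4/\sqrt{\log\nu})}$ and polynomial space.

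The exponent of $\log\log\nu$ in [17] is about 3.44, which we have rounded up.

### 2.2 The Algorithm

A *candidate system* gives each gene a list of polylogarithmically many parent sets. We write $\lceil x\rceil_\eta$ for $x$ rounded up to a multiple of $\eta$. The algorithm uses two subroutines, which work for any constant bound on the number of parents.

- SELECT$(s,\eta)$ enumerates candidate systems. For every ordering $\pi$, one of these systems gives every gene $g$ a listed set $B\subseteq A_g^\pi$ with $s(g,B)\le\lceil F(g,A_g^\pi)\rceil_\eta$.
- SOLVE finds a best network among those that use only the sets of a given candidate system, if there is one.

The input is a score $s$ and a power of two $\gamma\le1$.

| | |
|---|---|
| Step 1: | Let $\eta$ be the largest power of two with $\eta\le\gamma/(2L^2)$. |
| Step 2: | For each system from SELECT$(s,\eta)$, and each way of choosing at most $2n/L^2$ genes and adding one parent set to the list of each, call SOLVE. Let $N^*$ be the best network found. |
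| Step 3: | Let $\hat s=\lceil s\rceil_\eta$, with associated functions $\hat F,\hat F'$. For $U\subseteq G-\{g\}$ with at most $2m$ elements, put $s^\circ(g,U)=\min\{\hat F(g,U),\hat F'(g,U)-\gamma\}$. |
| Step 4: | Allowing $2m$ parents, call SOLVE with the score $s^\circ$ on each system from SELECT$(s^\circ,\eta)$. Let $V^\circ$ be the least score found. |
| Step 5: | If $score(N^*)-V^\circ\le\gamma n/L^2$, return $N^*$. Otherwise report "unstable". |

Step 2 performs the search. Steps 3 to 5 verify that the choice of candidates has not lost the optimum.

### 2.3 Correctness and Time Complexity

We begin with SELECT. The first lemma treats many families at once without knowing the ordering. Its sunflower branching, and the count of inserted sets, follow the sparsification lemma of Impagliazzo, Paturi and Zane [9]. Guessing events from the latest to the earliest resembles the reduction of precedence constraints in [17].

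**Lemma 1**
Let $k$ be a constant. Let $\mathcal H_1,\dots,\mathcal H_q$ be polynomially many nonempty families of nonempty subsets of $G$ of size at most $k$. In time $2^{O(n/L)}$ and polynomial space, one can enumerate tuples $(Y_1,\dots,Y_q)$ of sets of polylogarithmic size with the following property. For every ordering there is a tuple in which each $Y_i$ meets every earliest member of $\mathcal H_i$.

**Proof.** Put $\alpha_0=1$, and for $j=1,\dots,k+1$ put

$$\theta_j=\alpha_{j-1}L^2,\qquad d_j=k!\,\theta_j^k,\qquad \alpha_j=\alpha_{j-1}(1+d_j).$$

These numbers are polylogarithmic.

We maintain a family $\Phi$ of nonempty sets, none containing another. A set is *free* if it contains no member of $\Phi$. To *insert* a free set, we add it to $\Phi$ and delete its proper supersets. Initially $\Phi$ is empty, all indices $i$ are *open*, and no gene is *marked*. Each round applies one of two rules.

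(a) Suppose that, for some $j$, $\Phi$ contains a sunflower of $\theta_j$ sets of size $j$ with nonempty core. Take the least such $j$ and the lexicographically first such sunflower. Branch between inserting its core and inserting all its petals.

(b) Otherwise, for each open $i$, greedily choose a maximal collection $M_i$ of pairwise disjoint free members of $\mathcal H_i$. If $|M_i|<\theta_{k+1}$, close $i$, and let $Y_i$ be the union of $M_i$ together with the marked gene, if there is one. If no index remains open, output the tuple and end the branch. Otherwise branch over all open $i$ and all genes $y$: insert $\theta_{k+1}$ members of $M_i$, chosen by a fixed rule, and make $y$ the only marked gene.

The core and petals in (a) are nonempty proper subsets of members of $\Phi$, so they are free. Sets inserted in the same round are disjoint. Thus the procedure is well defined.

*Number of branches.* We claim that a gene never lies in more than $d_j$ members of $\Phi$ of size $j$. A round that inserts a set of size $j$ starts with no sunflower as in (a) for this $j$. Apply the sunflower lemma to the members of size $j$ containing a given gene, with that gene removed. There are at most $(j-1)!\,(\theta_j-1)^{j-1}<d_j$ of them, and the round adds at most one. This proves the claim.

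Let $a_j$ count the insertions of sets of size $j$ up to any point of a branch. At most $nd_j$ of these sets are still present. Each of the others was deleted by the insertion of a smaller nonempty set, and one such insertion deletes at most $d_j$ of them. Hence $a_j\le d_j(n+a_1+\dots+a_{j-1})$, and by induction

$$n+a_1+\dots+a_j\le\alpha_jn\qquad(j\le k).$$

So a branch has at most $\alpha_kn$ rounds. A petal choice for size $j$ inserts $\theta_j$ smaller sets, and therefore occurs at most $\alpha_{j-1}n/\theta_j=n/L^2$ times. Likewise, rule (b) branches at most $\alpha_kn/\theta_{k+1}=n/L^2$ times.

A branch is determined by the numbers of these $O(n/L^2)$ rounds and the choices made in them, since every other branching inserts a core. Each such record takes $O(L)$ bits, so there are $2^{O(n/L)}$ branches. Sunflowers can be found by exhaustive search in time $2^{L^{O(1)}}$. A depth-first traversal gives the stated time and space.

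*A good branch.* Fix $\pi$, and let $t_i$ be the time of the earliest members of $\mathcal H_i$. We choose a branch and maintain a threshold $t$, initially $n$, such that:

1. every member of $\Phi$ has time greater than $t$;
2. for every open $i$, either $t_i\le t$, or $t_i=t+1$ and $\pi(t+1)$ is marked.

In (a), insert the core if its time exceeds $t$. Otherwise every petal has time greater than $t$, and we insert the petals. In (b), choose an open $i$ with largest $t_i$, mark $\pi(t_i)$, and set $t=t_i-1$. This does not increase $t$, and both properties are preserved.

Consider the moment when an index $i$ is closed. If $t_i\le t$, every earliest member of $\mathcal H_i$ is free by the first property, so it meets the union of $M_i$ by maximality. Otherwise every earliest member contains the marked gene. In both cases it meets $Y_i$. △

Applying this lemma to the remainders of partly chosen sets, we can find a whole earliest member.

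**Lemma 2**
If $\max|s|$ and $1/\eta$ are polylogarithmic, SELECT$(s,\eta)$ can be implemented in time $2^{O(n/L)}$ and polynomial space.

**Proof.** Let $k$ be the bound on the number of parents. For each gene $g$ and each value $l$ of $\lceil s(g,\cdot)\rceil_\eta$, let $\mathcal H_{g,l}$ be the family of parent sets with $s(g,B)\le l$. Each gene has polylogarithmically many such families. For each such family $\mathcal H$, and each $C\notin\mathcal H$ contained in a member of $\mathcal H$, form

$$\mathcal H/C=\{B-C: C\subseteq B\in\mathcal H\}.$$

Apply Lemma 1 to all the families $\mathcal H/C$ together, and denote the sets of an output tuple by $Y_{\mathcal H,C}$.

For a given $\mathcal H$, call $\emptyset$ *reachable*. If $C$ is reachable and $Y_{\mathcal H,C}$ is defined, call $C\cup\{y\}$ reachable for each $y\in Y_{\mathcal H,C}-C$. Reachable sets have size at most $k$, so their number is polylogarithmic. The list of $g$ consists of the reachable members of all its families $\mathcal H_{g,l}$.

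Fix $\pi$ and a tuple that is good for $\pi$. We show that each $\mathcal H$ has a reachable earliest member. Suppose that $C$ is reachable and contained in an earliest member $B$, as is true for $C=\emptyset$. If $C\in\mathcal H$, then $C$ is itself earliest. Otherwise let $E$ be an earliest member of $\mathcal H/C$. Its time is at most that of $B-C$, so $C\cup E$ is earliest in $\mathcal H$. Some $y\in E$ lies in $Y_{\mathcal H,C}$, and we continue with $C\cup\{y\}$. This ends after at most $k$ extensions.

Finally, let $l=\lceil F(g,A_g^\pi)\rceil_\eta$. Some member of $\mathcal H_{g,l}$ lies in $A^\pi_g$. Hence every earliest member does, and one of them is listed. △

The ordering theorem has no objective function. We encode the digits of the scores by positions.

**Lemma 3**
For scores with $O(L)$ bits before and after the binary point, SOLVE can be implemented in time (1) and polynomial space.

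**Proof.** After scaling and shifting, the scores are nonnegative integers with $J=O(1)$ digits in base $\lceil\sqrt n\rceil$. Number the sets in each list as $B_{g,1},B_{g,2},\dots$. The *profile* of a network records, for each $i$, how many genes use their $i$-th set. It also records, for each digit place $j$ and digit $w$, how many genes have a score with digit $w$ in place $j$. There are $2^{O(\sqrt nL)}$ possible profiles, and the profile determines the total score. It suffices to test each profile.

Use a word with $J+2$ blocks of length $n$. The second block contains each letter $i\ge1$ as often as the profile prescribes. All other positions carry the letter 0. Divide block $j+2$ into intervals $I_{j,w}$ whose lengths are the prescribed digit counts.

For each gene $g$, create elements $e_g,f_g,f_{g,1},\dots,f_{g,J}$. Require $e_g$ to lie in the first block, and $f_g$ to receive a letter that indexes a set in the list of $g$. For each such index $i$, add the following constraint. If $f_g$ receives the letter $i$, then $e_h$ precedes $e_g$ for all $h\in B_{g,i}$, and each $f_{g,j}$ lies in $I_{j,w}$, where $w$ is the $j$-th digit of $s(g,B_{g,i})$.

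There are $O(n)$ elements and $nL^{O(1)}$ local constraints. In a solution, the letters select parent sets, and the order of the $e_g$ shows that the selection is acyclic. Every position is occupied once, so the network has the prescribed profile. Conversely, a network with this profile yields a solution by placing the $e_g$ in topological order and filling the other blocks accordingly. The ordering theorem completes the proof. △

**Theorem 1**
Let $m$ and $c$ be positive integer constants. Let all scores be multiples of $2^{-cL}$ of absolute value at most $L^c$, and let $\gamma\in[L^{-c},1]$ be a power of two. The algorithm runs deterministically in time (1) and polynomial space. Any network it returns is optimal. If $s$ is $\gamma$-stable, it returns a network.

**Proof.** The additions in Step 2 can be made in $2^{O(n/L)}$ ways. Lemmas 2 and 3 therefore give the time and space bounds.

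Fix $\pi$ with $Q(\pi)=opt$. Call $g$ *ambiguous* if $F'(g,A_g^\pi)\le F(g,A^\pi_g)+\eta$, and let $r$ be the number of ambiguous genes. In a system that is good for $\pi$, every gene has a listed subset of $A_g^\pi$ with score below $F(g,A_g^\pi)+\eta$. For a gene that is not ambiguous, this must be its best parent set in $A_g^\pi$. Step 2 can add the best sets of the ambiguous genes if there are few enough. Hence

$$r\le2n/L^2\quad\Longrightarrow\quad score(N^*)=opt. \tag{2}$$

The two best parent sets within $A$ together contain at most $2m$ genes, and $\hat F,\hat F'$ do not increase when their set argument grows. So

$$\min_{U\subseteq A,\ |U|\le2m}s^\circ(g,U)=\min\{\hat F(g,A),\hat F'(g,A)-\gamma\}.$$

The optimum for $s^\circ$ is thus $V_\gamma(\hat s)$. All values of $s^\circ$ are multiples of $\eta$, so SELECT loses nothing in Step 4, and $V^\circ=V_\gamma(\hat s)$. Giving the bonus to the ambiguous genes of $\pi$, we obtain

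$$V_\gamma(s)\le V^\circ\le opt+2\eta n-\gamma r\le opt+\gamma n/L^2-\gamma r. \tag{3}$$

Suppose that the algorithm returns $N^*$. Then $opt\le score(N^*)\le V^\circ+\gamma n/L^2$. By (3), $r\le2n/L^2$, and by (2), $N^*$ is optimal.

Suppose that $s$ is $\gamma$-stable. Since $Q_\gamma(\pi)\le opt-r(\gamma-\eta)\le opt-r\gamma/2$, we again have $r\le2n/L^2$. By (2) and (3),

$$score(N^*)-V^\circ\le opt-V_\gamma(s)\le\gamma n/L^2,$$

so Step 5 returns $N^*$. △

## 3 Results

We first give conditions under which noise makes a score stable, and then verify them for expression data.

### 3.1 Stability under Noise

Let the scores $s_z(g,B)$ depend on a standard Gaussian vector $z$ with polynomially many coordinates. Gradients are taken with respect to $z$.

**Definition 5: responsive scores**
The family $s_z$ is *responsive* if there are a polylogarithmic $\Lambda\ge1$ and a constant $a>0$ with the following properties.

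(A) Each $s_z(g,B)$ depends on at most $\Lambda$ coordinates. Except with negligible probability, $z$ is *regular*: on the cube $\|z'-z\|_\infty\le1/\Lambda$, each local score is twice continuously differentiable, and its absolute value, the Euclidean norm of its gradient and the operator norm of its Hessian are at most $\Lambda$.

(B) Except with negligible probability, the following holds for all $g$ and all $A\subseteq G-\{g\}$ with $|A|\ge n/(8L^2)$. Any two distinct parent sets $B,B'\subseteq A$ with scores at most $F(g,A)+1/\Lambda$ satisfy $\|\nabla s_z(g,B)-\nabla s_z(g,B')\|\ge1/\Lambda$.

(C) With probability $1-O(1/n)$, any two networks whose scores are different functions of $z$ have score gradients at distance at least $n^{-a}$. •

The idea is that each near tie allows a gain of order $\tau$ from additional noise of size $\tau$. But this noise changes the variance only by $\tau^2$, so the expected gain per gene is of order $\tau^2$. Near ties must therefore be rare. Related comparisons of Gaussian optima under small perturbations are studied by Chatterjee [4].

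For regular $z$ and an independent standard Gaussian vector $w$, put

$$W_\tau(z)=\mathbb E_w\min_N\big[score_z(N)+\tau\langle\nabla score_z(N),w\rangle\big].$$

Using one optimal network for all $w$ shows that $W_\tau(z)\le opt(z)$.

**Lemma 4**
Assume (A), and let $n^{-O(1)}\le\tau\le1/(\Lambda L)$ and $\delta>0$. Except with probability $\delta+n^{-\omega(1)}$, the vector $z$ is regular and

$$opt(z)-W_\tau(z)\le3n\tau^2\Lambda^2L^2/\delta .$$

**Proof.** Truncate all local scores to $[-\Lambda,\Lambda]$, setting them to 0 where undefined, and let $W(z)$ be the resulting optimum. Then $|W|\le n\Lambda$ everywhere, and $W=opt$ on the cube around a regular point. Put $\varepsilon=n\tau^2\Lambda^2L^2$.

Let $z$ be regular. If $\|w\|_\infty\le L$, then $z+\tau w$ lies in its cube. By Taylor's theorem, each local score there differs from its linearization by at most $\tau^2\Lambda^2L^2$. The event $\|w\|_\infty>L$ has negligible probability. It also contributes negligibly to expectations, since the linearized minimum is bounded by $n\Lambda(1+\|w\|)$ in absolute value. Thus

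$$W_\tau(z)\ge\mathbb E_wW(z+\tau w)-\varepsilon-n^{-\omega(1)}.$$

The vector $z+\tau w$ has the same distribution as $\sqrt{1+\tau^2}\,z$. If $z$ is regular and $\|z\|_\infty\le L$, this scaling moves each coordinate by at most $\tau^2L\le1/\Lambda$. It therefore changes each local score by at most $\tau^2\Lambda^2L^2$. Hence

$$\mathbb E\,W(z+\tau w)\ge\mathbb E\,W(z)-\varepsilon-n^{-\omega(1)}.$$

The nonnegative variable $opt(z)-W_\tau(z)$, taken to be 0 for irregular $z$, consequently has expectation at most $3\varepsilon$. Markov's inequality gives the claim. △

We apply this lemma at two scales. The coarse scale gives stability. The fine scale shows that rounding is harmless, in the same way as the winner gap of Beier and Vöcking [1].

**Theorem 2**
Let $m$ and $c$ be constants, and let $s_z$ be responsive. There are $\gamma\ge L^{-O(1)}$ and $b=O(L)$, determined by $n,\Lambda,a$ and $c$, with the following property. With probability at least $1-L^{-c}$, the algorithm, run on the scores rounded to $b$ binary places, returns in time (1) and polynomial space a network that is optimal for the unrounded scores.

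**Proof.** For fixed vectors $y,y'$ we have

$$\mathbb E_w\min\{\langle y,w\rangle,\langle y',w\rangle\}=-\|y-y'\|/\sqrt{2\pi}\le-\|y-y'\|/3. \tag{4}$$

*Stability.* Put $\delta=L^{-c}/2$. Let $\gamma$ be the largest power of two not exceeding $\delta/(108\Lambda^4L^4)$, and let $\tau=3\gamma\Lambda$. Assume that the conclusions of (B) and Lemma 4 hold.

Let $\tilde Q_\gamma$ be defined like $Q_\gamma$, except that the bonus is offered only to genes with at least $n/(8L^2)$ predecessors. At most $n/(4L^2)$ genes are excluded, so

$$V_\gamma(s_z)\ge\min\tilde Q_\gamma-\gamma n/(4L^2).$$

Take an ordering that minimizes $\tilde Q_\gamma$. A gene taking the bonus has $F'\le F+\gamma\le F+1/\Lambda$, so (B) applies to its two best parent sets. Given $w$, let this gene use the one with the smaller value of $\langle\nabla s_z,w\rangle$. By (4), its expected linearized score is at most $F'-\tau/(3\Lambda)=F'-\gamma$. Let every other gene use its best parent set.

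All these choices respect one ordering and so form a network. Therefore $W_\tau(z)\le\min\tilde Q_\gamma$, and

$$opt-V_\gamma(s_z)\le\frac{27n\gamma^2\Lambda^4L^2}{\delta}+\frac{\gamma n}{4L^2}\le\frac{\gamma n}{2L^2}. \tag{5}$$

*Rounding.* Now assume the conclusion of (C), and that of Lemma 4 with $\tau'=n^{-a-3}$ and $\delta'=1/n$. Let a network have score $opt+x$ with $x>0$. Applying (4) to this network and an optimal one gives $W_{\tau'}(z)\le opt+x-\tau'n^{-a}/3$. Hence

$$x\ge\tau'n^{-a}/3-3n^2\tau'^2\Lambda^2L^2\ge n^{-2a-4}.$$

Choose $b=O(L)$ with $2^{-b}\le n^{-2a-6}$. Rounding changes each network score, and also $V_\gamma$, by at most $n^{-2a-5}$. So every optimum of the rounded scores is an optimum of $s_z$. By (5), the rounded scores are $\gamma$-stable, and Theorem 1 applies.

The total probability of the excluded events is at most $\delta+O(1/n)\le L^{-c}$. △

The simplest application is to random edge penalties. It covers any score, including the BDe, MDL and BNRC scores used in [13], after scaling the local scores to $[0,1]$ by a common affine map.

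**Corollary 1**
Let $m$ and $c$ be constants, let $s(g,B)\in[0,1]$ be arbitrary, and let $L^{-c}\le\sigma\le1$. For independent standard Gaussians $z_{hg}$, put

$$s_z(g,B)=s(g,B)+\sigma\sum_{h\in B}z_{hg}.$$

With probability at least $1-L^{-c}$, an exactly optimal network for $s_z$ is found in time (1) and polynomial space.

**Proof.** The scores are affine in $z$, and (A) holds for a suitable $\Lambda$ whenever $\|z\|_\infty\le L$. Distinct parent sets of a gene, and distinct networks, differ in an edge. Their gradients are thus at distance at least $\sigma$, which gives (B) and (C). △

### 3.2 Application to Noisy Expression Data

Now the noise enters only through the measurements. Suppose there are $D$ arrays, and the observed profile of gene $g$ is

$$x_g=\bar x_g+\xi_g\in\mathbb R^D .$$

The vectors $\bar x_g$ are fixed. The vectors $\xi_g$ are independent centred Gaussians with covariance matrix $\Sigma$. Let $RSS(g,B)$ be the squared distance from $x_g$ to the span of the $x_h$ with $h\in B$. The penalized linear Gaussian score, divided by $D$, is

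$$s(g,B)=\tfrac12\ln\big(RSS(g,B)/D\big)+\lambda|B|. \tag{6}$$

BIC corresponds to $\lambda=(\ln D)/(2D)$, AIC to $\lambda=1/D$, and maximum likelihood to $\lambda=0$.

**Theorem 3**
Let $m$ and $c$ be constants and $0\le\lambda\le1$. Suppose that $\|\bar x_g\|^2\le D$ for all $g$, that $\operatorname{tr}\Sigma\le D$, and that $\Sigma$ has at least $L$ eigenvalues of size at least $D/L^c$. With probability at least $1-L^{-c}$, the algorithm, run on the scores (6) rounded to $O(\log n)$ binary places, returns a network that is exactly optimal for (6) among all networks with at most $m$ parents per gene. It uses time (1) and polynomial space.

The first two assumptions fix the unit of measurement. The third holds, for a suitable $c$, in both of the following settings, where $L^{-O(1)}\le\sigma\le1$.

1. *White noise.* Every measurement has an independent Gaussian error of variance $\sigma^2$, and $L\le D\le L^{O(1)}$.
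2. *Batch effects.* The arrays are processed in batches, and each gene receives an independent Gaussian offset of variance $\sigma^2$ in each batch (compare [10]). At least $L$ batches contain at least $D/L^{O(1)}$ arrays each. Here $D$ has no upper bound.

**Proof.** We reduce to a responsive family and apply Theorem 2.

*Normalization.* Put $\sigma^2=L^{-c}$. Let $\Pi$ be the orthogonal projection onto the span of $L$ eigenvectors of $\Sigma$ with eigenvalues at least $D\sigma^2$, and identify its range with $\mathbb R^L$. The trace bound gives $\sigma^2L\le1$. We can write

$$\xi_g=\xi'_g+\sigma\sqrt D\,z_g,$$

where $z_g$ is standard Gaussian in $\mathbb R^L$, and $\xi'_g$ is an independent Gaussian with covariance $\Sigma-D\sigma^2\Pi$. This covariance has trace at most $D$, so $\mathbb E\exp(\|\xi'_g\|^2/(4D))\le\sqrt2$. Hence all $\|\xi'_g\|\le L\sqrt D$, except with negligible probability. We condition on such values. All later bounds are uniform in them.

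Put $v_g=x_g/\sqrt D$ and $u_g=\Pi v_g$. The $u_g$ are independent Gaussians in $\mathbb R^L$ with covariance $\sigma^2I$. Let $r_{g,B}$ be the residual of $v_g$ after projection onto the span of the $v_h$, $h\in B$. Then

$$s(g,B)=\ln\|r_{g,B}\|+\lambda|B|.$$

Let $K=3L/\sigma$. Except with negligible probability, all $g$ and all $S\subseteq G-\{g\}$ with $|S|\le2m$ satisfy

$$\|v_g\|\le K,\qquad \operatorname{dist}\big(u_g,\operatorname{span}\{u_h:h\in S\}\big)\ge1/K. \tag{7}$$

The first bound follows from $\|z\|_\infty\le L$. For the second, condition on the $u_h$ with $h\in S$. The vector $u_g$ has at least $L-2m$ independent Gaussian coordinates orthogonal to their span. Each has absolute value below $\sigma/L$ with probability at most $1/L$. The failure probability $L^{-(L-2m)}$ is negligible, and there are polynomially many pairs $(g,S)$. From (7) we obtain

$$1/K\le\|\Pi r_{g,B}\|\le\|r_{g,B}\|\le K. \tag{8}$$

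*Condition (A).* Let $\Delta_S$ be the Gram determinant of the $v_h$ with $h\in S$, and let $\ell(S)=\ln\Delta_S$, with $\ell(\emptyset)=0$. Then

$$s(g,B)=\tfrac12\big(\ell(B\cup\{g\})-\ell(B)\big)+\lambda|B|. \tag{9}$$

For $|S|\le m+1$, the determinant $\Delta_S$ is a polynomial of bounded degree in at most $(m+1)L$ coordinates of $z$. It is a product of squared distances, so (7) gives $\Delta_S\ge K^{-2m-2}$. On the cube of radius 1 around $z$, its value and its first two derivatives are bounded by $K^{O(1)}$. It therefore stays above $K^{-2m-2}/2$ on a cube of radius $K^{-O(1)}$. Thus (A) holds for any sufficiently large fixed power $\Lambda$ of $K$.

*Condition (B).* Put $\kappa=\sigma/(100L^2K)$. Fix $g$ and $C\subseteq G-\{g\}$ with $|C|<m$. Condition on the profiles of these genes, assuming $\|\Pi r_{g,C}\|\ge1/K$.

For the remaining genes $h$, the products $\langle r_{g,C},v_h\rangle$ are independent Gaussians with standard deviation at least $\sigma/K$. Each has absolute value below $\kappa$ with probability at most $1/(100L^2)$. The probability that this happens for at least $t=\lceil n/(16L^2)\rceil$ genes is at most $\binom nt(100L^2)^{-t}\le2^{-t}$. So, except with negligible probability, for all such $g$ and $C$, every $A\subseteq G-\{g\}$ with $|A|\ge n/(8L^2)$ contains a gene $h\notin C$ with $|\langle r_{g,C},v_h\rangle|\ge\kappa$. For this gene,

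$$\|r_{g,C\cup\{h\}}\|^2\le\|r_{g,C}\|^2-\kappa^2/K^2\le\|r_{g,C}\|^2(1-\kappa^2/K^4). \tag{10}$$

Let $B,B'\subseteq A$ be as in (B), and put $C=B\cap B'$. We may assume $B\ne C$, so $|C|<|B|\le m$. Let $\beta$ be the largest absolute coefficient of a gene of $B-C$ in the regression of $v_g$ on $B$, and let $h^*$ attain it. Dropping the terms of $B-C$ gives $\|r_{g,C}\|\le\|r_{g,B}\|+m\beta K$. By (8),

$$\ln\|r_{g,C}\|\le\ln\|r_{g,B}\|+m\beta K^2.$$

Take $h\in A$ as in (10). The penalty of $C\cup\{h\}$ is at most that of $B$, so

$$s(g,B)-\frac1\Lambda\le F(g,A)\le s(g,C\cup\{h\})\le s(g,B)+m\beta K^2-\frac{\kappa^2}{2K^4}.$$

For $\Lambda\ge4K^4/\kappa^2$, this gives $\beta\ge\kappa^2/(4mK^6)$.

The gradient of $s(g,B)$ with respect to $z_g$ is $\sigma\Pi r_{g,B}/\|r_{g,B}\|^2$. The difference of these gradients for $B$ and $B'$ is a linear combination of $u_g$ and the $u_h$ with $h\in B\cup B'$. Since $h^*\notin B'$, the coefficient of $u_{h^*}$ has absolute value at least $\sigma\beta/K^2$. At most $2m$ other vectors occur. By (7), the difference has norm at least $\sigma\beta/K^3$. This proves (B) for a sufficiently large polylogarithmic $\Lambda$.

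*Condition (C).* There are too many pairs of networks for a union bound, so we reduce to polynomially many local configurations. Put

$$\mu(T)=\sum_{S\subseteq T}(-1)^{|T-S|}\ell(S),$$

so that $\ell(S)=\sum_{T\subseteq S}\mu(T)$. Let $\mathcal T(N)$ consist of the sets $T$ with $g\in T\subseteq P^N(g)\cup\{g\}$ for some gene $g$. By acyclicity this gene is unique, and we call it the *head* of $T$. Apart from the singletons, $\mathcal T(N)$ is the support of the characteristic imset of $N$ [8]. By (9),

$$score(N)=\tfrac12\sum_{T\in\mathcal T(N)}\mu(T)+\lambda\,\big|\{T\in\mathcal T(N):|T|=2\}\big|.$$

Suppose that the scores of $N$ and $N'$ are different functions of $z$. Then the symmetric difference $\mathcal D$ of $\mathcal T(N)$ and $\mathcal T(N')$ is nonempty, and it contains no singleton. Let $R$ be the union of its members. Every member has its head in $R$, so $|\mathcal D|\le2^{m+1}|R|$. By averaging, some $g\in R$ lies in at most $(m+1)2^{m+1}$ members of $\mathcal D$.

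The derivatives of $2(score(N)-score(N'))$ with respect to $u_g$ therefore equal those of

$$\varphi=\sum_{T\in\mathcal D,\ g\in T}\pm\mu(T).$$

This is a nonempty sum of a bounded number of terms, over distinct sets that contain $g$ and have sizes between 2 and $m+1$. There are only $n^{O(1)}$ such pairs $(g,\varphi)$. Fix one.

Write $\varphi=\sum_Sk_S\ln\Delta_S$ with integers $k_S$, where $S$ ranges over the nonempty subsets of the sets in the sum. Regard $\Delta_S$ as a polynomial in the coordinates of the $u_h$. Its part of highest degree is the Gram determinant $\Delta^0_S$ of the $u_h$, $h\in S$, which has integer coefficients. Define $\varphi^0$ and $\mu^0$ using $\Delta_S^0$ in place of $\Delta_S$.

We claim that some partial derivative $\partial\varphi^0$ in a coordinate of $u_g$ is not identically zero. Choose an inclusion-minimal set $T$ in the sum. Assign distinct standard basis vectors $e_h$ of $\mathbb R^L$ to the boundedly many genes involved, and set

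$$u_h=e_h\quad(h\ne g),\qquad u_g=te_g+\sum_{h\in T-\{g\}}e_h\quad(t>0).$$

Then $\Delta^0_S=1$ if $g\notin S$, and $\Delta_S^0=t^2+|T-S|$ if $g\in S$. Every other set $T'$ in the sum contains a gene outside $T$. Adding this gene changes no determinant, so $\mu^0(T')=0$. Hence $\varphi^0=\pm\mu^0(T)=\pm\ln t^2+O(1)$ as $t\to0$, which proves the claim.

For this derivative, $p=(\prod_S\Delta_S)\,\partial\varphi$ is a polynomial of bounded degree $d=\sum_S2|S|-1$. Its part of degree $d$ is $(\prod_S\Delta^0_S)\,\partial\varphi^0$, which is nonzero and has integer coefficients. As a polynomial in $z$, therefore, $p$ has a monomial of degree $d$ whose coefficient is at least $\sigma^d$ in absolute value. Expansion in Hermite polynomials gives $\mathbb E\,p^2\ge\sigma^{2d}$.

The inequality of Carbery and Wright [3] states that a nonzero polynomial of degree $d$ in independent standard Gaussians satisfies

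$$\Pr\big[\,|p|\le\varepsilon^d(\mathbb E\,p^2)^{1/2}\,\big]=O(d\varepsilon).$$

Take $\varepsilon$ to be a sufficiently small fixed power of $n$. With probability $1-O(1/n)$, we have $|p|\ge n^{-O(1)}$ for all pairs $(g,\varphi)$ at once. By (7), $\Delta_S\le K^{2m+2}$, and so $|\partial\varphi|\ge n^{-O(1)}$. Passing from $u_g$ to $z_g$ multiplies the derivative by $\sigma$. This proves (C).

The family is responsive, with parameters that do not depend on the $\bar x_g$ or the $\xi'_g$. Theorem 2, applied with $c+1$, completes the proof. △

No separate measurement error is needed if the population itself is nondegenerate.

**Corollary 2**
Let $m$ and $c$ be constants, $0\le\lambda\le1$, and $L\le D\le L^c$. Let the arrays be independent samples from any centred Gaussian distribution on $\mathbb R^n$ whose covariance matrix has diagonal entries at most 1 and eigenvalues at least $L^{-c}$. With probability $1-O(L^{-c})$, an exactly optimal network for (6) with at most $m$ parents per gene is found in time (1) and polynomial space.

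**Proof.** Each sample is the sum of a Gaussian vector and independent white noise of variance $L^{-c}$. Except with negligible probability, the first summands give profiles of norm at most $L\sqrt D$. Condition on them and divide all data by $L$, which shifts every local score by the same amount. Theorem 3 now applies with $2c+2$ in place of $c$. △

In particular, the distribution need not be sparse or faithful to any network.

### 3.3 Computational Possibilities and Limitations

The algorithm can be run without trusting the noise model. By Theorem 1, a returned network is always optimal for the rounded scores that were supplied. The noise is used only to show that, with high probability, a network is returned and rounding has not changed the optimum.

We have not proved a subexponential bound for all scores. Corollary 1 with an arbitrarily small inverse polynomial $\sigma$ would give a randomized worst-case algorithm for scores with $O(\log n)$ bits, because such noise can only break ties. Theorem 3 does not cover white noise alone on polynomially many arrays. It also concerns linear regression only. For the nonparametric BNRC score, we have Corollary 1 but no result on measurement noise.

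Finally, the bounds are asymptotic. The exponents hidden in Lemma 1 grow quickly with $m$, and we claim no practical advantage over dynamic programming for networks of a few dozen genes.

## 4 Conclusion

For a bounded number of parents and sufficiently noisy data, optimal linear Gaussian networks can be found exactly in subexponential time with high probability. In this setting, the two restrictions considered by Ott, Imoto and Miyano are closely related. The problem with few parents reduces to subexponentially many problems with few candidates, and the absence of selection bias can be certified.

Two questions remain open. One is whether measurement noise also makes nonparametric scores responsive. The other is whether the stability assumption of Theorem 1 can be removed.

## References

1. R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35: 855–881, 2006.
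2. Y. Bilu, N. Linial. Are stable instances easy? *Combinatorics, Probability and Computing*, 21: 643–660, 2012.
3. A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8: 233–248, 2001.
4. S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.
5. P. Erdős, R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35: 85–90, 1960.
6. S. Gaspers. A refutation of #ETH via Ring CSPs, and its algorithmic consequences. Preprint, arXiv:2612.34699.
7. J. Harviainen, K. Rychkova, M. Koivisto. Quantum speedups for Bayesian network structure learning. arXiv:2305.19673.
8. R. Hemmecke, S. Lindner, M. Studený. Characteristic imsets for learning Bayesian network structure. *International Journal of Approximate Reasoning*, 53: 1336–1349, 2012.
9. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63: 512–530, 2001.
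10. W.E. Johnson, C. Li, A. Rabinovic. Adjusting batch effects in microarray expression data using empirical Bayes methods. *Biostatistics*, 8: 118–127, 2007.
11. T. Koana, S. Kumabe, J. Nederlof. Subexponential-time algorithms for $k$-Set Cover and Hamiltonicity via containers. Preprint, arXiv:2612.05927.
12. M. Koivisto, K. Sood. Exact Bayesian structure discovery in Bayesian networks. *Journal of Machine Learning Research*, 5: 549–573, 2004.
13. S. Ott, S. Imoto, S. Miyano. Finding optimal models for small gene networks. *Pacific Symposium on Biocomputing*, 9: 557–567, 2004.
14. E. Perrier, S. Imoto, S. Miyano. Finding optimal Bayesian network given a super-structure. *Journal of Machine Learning Research*, 9: 2251–2286, 2008.
15. T. Silander, P. Myllymäki. A simple approach for finding the globally optimal Bayesian network structure. *Conference on Uncertainty in Artificial Intelligence*, 2006.
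16. D.A. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51: 385–463, 2004.
17. J. Tan. Subexponential algorithms for vertex-ordering problems. Preprint, arXiv:2612.48266.
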